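# NEAREST-NEIGHBOR LIMIT LAWS FOR FRACTAL DISTRIBUTIONS WITH ZERO ENTROPY VARIANCE

Claude

*Autonomous unpublished manuscript*

Let $\rho_n(X)$ be the distance from a random point to the nearest of $n$ further points, all drawn independently from a nonatomic ergodic invariant measure of $x\mapsto rx \pmod 1$. Cutler and Dawson proved under mixing conditions that $\log\rho_n(X)$ is asymptotically normal when the entropy variance $\sigma^2$ is positive, and suggested that stable laws might appear when $\sigma^2=0$. We show that the answer depends on the error $\theta(n)$ made in conditioning a digit on only $n$ of its predecessors. If $\sigma^2=0$, the digits are strongly mixing at a polynomial rate and $\sum\theta(n)\log(e/\theta(n))<\infty$, then no linear normalization of $\log\rho_n(X)$ has a nondegenerate limit, unless the measure is Lebesgue measure. This completes the list of limit laws under the hypotheses of Cutler and Dawson. In contrast, every distribution on the line is the limit, along the full sequence of sample sizes, for some measure with $r=32$, $\sigma^2=0$, exponentially strongly mixing digits and $\theta(n)=O(n^{-1}\log^6 n)$.

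*AMS 2020 subject classifications.* Primary 60F05; secondary 60G10, 28A80, 94A17.

*Key words and phrases.* Nearest neighbor, entropy, fractal distribution, strong mixing, stable law, convergence of types.

## 1. Introduction and preliminaries.

1.1. *Introduction.* Nearest-neighbor distances are a standard tool for estimating the dimension of a measure, and the error of such an estimate is governed by the fluctuations of the log minimum distance. Cutler and Dawson (1990) studied these fluctuations for invariant measures of $T(x)=rx \pmod 1$ whose digits satisfy the hypotheses of the central limit theorem for entropy of Ibragimov (1962). They found a Gaussian limit whenever the variance $\sigma^2$ in that theorem is positive. For $\sigma^2=0$ they treated independent digits, obtaining an extreme value law for Lebesgue measure and, for uniform Cantor measures, oscillation at almost every fixed basepoint. They left dependent digits open, and suggested that a renormalization might then produce stable laws.

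In this paper we show that under their hypotheses there are no further limit laws, stable or otherwise. We also determine, up to a power of $\log n$, how far their condition on the memory of the digits can be relaxed before this conclusion fails. Beyond that point every distribution occurs as a limit.

The main difficulty in the negative result is that oscillations at different basepoints might cancel when the basepoint is random. Hochman (2012) showed that the scenery flow of an ergodic invariant measure of intermediate dimension has a nonzero multiple of $1/\log r$ as an eigenvalue. This detects periodicity in the whole scenery, but does not decide whether the distribution of one statistic oscillates. We argue instead that, under a bounded normalization, a limit along the full sequence must have a density, while no subsequential limit can have one.

The closest precedents for the positive result concern partial sums. Thouvenot and Weiss (2012) showed that every distribution is a limit of normalized sums of some ergodic process, and Aaronson and Weiss (2018) obtained the analogue for positive processes. Under strong mixing, however, sums with norming constants tending to infinity can have only stable limits [Ibragimov and Linnik (1971), Theorem 18.1.1]. For the information function, Haydn (2009) proved asymptotic normality without Ibragimov's memory condition, assuming positive variance and absolute regularity at a sufficiently fast polynomial rate. Our examples show that the information function can have an arbitrary limit law even when strong mixing is exponentially fast and the conditional information of each digit is constant.

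1.2. *The family of measures.* Fix an integer $r\ge2$. Let $\{Z_j\}_{j\in\mathbb Z}$ be a stationary ergodic sequence with values in $\{0,\dots,r-1\}$, and let $\mu$ be the distribution of $\sum_{j\ge1}Z_jr^{-j}$. We always assume that $\mu$ has no atoms. We write $P(Z_1,\dots,Z_n)$ for the probability of the observed word, and use the same convention for conditional probabilities. Set

$$H_j=\log P(Z_j\mid Z_{j-1},Z_{j-2},\dots),\qquad h=-EH_0,\qquad J_n=-\log P(Z_1,\dots,Z_n)-nh.$$

The dimension of $\mu$ is $\alpha=h/\log r$. The entropy variance is

$$\sigma^2=\operatorname{Var}(H_0)+2\sum_{j\ge1}\operatorname{Cov}(H_0,H_j),$$

whenever the series converges. Following Cutler and Dawson, a measure with $\sigma^2=0$ is of *type 1* if $H_0$ is a.s. constant and of *type 2* otherwise. Their suggestion concerned type 2.

Let $\beta(n)$ be the strong mixing coefficient, that is, the supremum of $|P(AB)-P(A)P(B)|$ over $A\in\sigma(Z_j:j\le0)$ and $B\in\sigma(Z_j:j\ge n)$. Let

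$$\theta(n)=\max_i E\bigl|P(Z_0=i\mid Z_{-1},Z_{-2},\dots)-P(Z_0=i\mid Z_{-1},\dots,Z_{-n})\bigr|.$$

The hypotheses of Cutler and Dawson are that, for some $0<\delta<1$ and $0<\varepsilon<1/2$,

$$\sum_n\beta(n)^{1-\delta}<\infty,\qquad \sum_n\theta(n)^{1/2-\varepsilon}<\infty. \tag{1.2.1}$$

1.3. *Small intervals and the log minimum distance.* Throughout, $\nu\ll\mu$ is a probability measure with density $f=d\nu/d\mu$, the points $X,X_1,X_2,\dots$ are i.i.d. from $\nu$, and $\rho_n=\rho_n(X)=\min_{i\le n}|X_i-X|$. We say that $\nu$ has the *limit law* $F$ if there are constants $a_n>0$ and $b_n$ such that

$$(\log\rho_n-b_n)/a_n\to_{\mathscr D}F \tag{1.3.1}$$

as $n\to\infty$ through all integers. We use the same letter for a law on $\mathbb R$ and its distribution function.

Let $I(x,\varepsilon)=[x-\varepsilon,x+\varepsilon]$, and let $C_k(x)$ be the half-open $r$-adic interval of length $r^{-k}$ containing $x$. Since $|(1-u)^n-e^{-nu}|\le 1/n$ on $[0,1]$, we have, uniformly in $\varepsilon$,

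$$P(\rho_n>\varepsilon)=E\exp\{-n\nu(I(X,\varepsilon))\}+O(1/n). \tag{1.3.2}$$

By the martingale convergence theorem,

$$\nu(C_k(X))/\mu(C_k(X))\to f(X)\in(0,\infty)\quad\text{a.s.} \tag{1.3.3}$$

The next lemma is a form of the counting argument in Lemmas 2.2 and 2.3 of Cutler and Dawson (1990).

**Lemma 1.3.1.** *For each $A\ge1$, the variables $\log\nu(I(X,\varepsilon))-\log\nu(C_k(X))$ with $k\ge0$ and $A^{-1}\le\varepsilon r^k\le A$ form a tight family.*

**Proof.** Choose an integer $l$ with $r^l\ge A$. Both intervals contain $C_{k+l}(X)$ and are contained in $I(X,r^{l-k})$. The last interval is covered by $C_{k+l}(X)$ and its $r^{2l}$ neighbors on each side. Summing over the possible values of $C_{k+l}(X)$ gives

$$E\bigl[\nu(I(X,r^{l-k}))/\nu(C_{k+l}(X))\bigr]\le 2r^{2l}+1.$$

Markov's inequality completes the proof. □

1.4. *Summary of main results.* If $\mu$ is not Lebesgue measure, a nondegenerate limit law requires $a_n\to\infty$. This needs no mixing assumption (Theorem 2.1).

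If $\sigma^2=0$, $\beta(n)$ decays polynomially and

$$\sum_n\theta(n)\log(e/\theta(n))<\infty, \tag{1.4.1}$$

then $\alpha\log\rho_n+\log n$ is tight. Hence there is no nondegenerate limit law unless $\mu$ is Lebesgue measure (Theorem 3.1). Terms of (1.4.1) with $\theta(n)=0$ are read as $0$. In particular, under (1.2.1) the limit laws found by Cutler and Dawson are the only nondegenerate ones (Corollary 3.1).

On the other hand, every distribution is the limit law of a type 1 measure with $r=32$, and of a type 2 measure with $r=64$, for which $\beta(n)$ decays exponentially and

$$\theta(n)=O(n^{-1}\log^6n).$$

(See Theorem 4.1.) Thus, for non-Lebesgue measures with $\sigma^2=0$ and exponential strong mixing, the condition $\sum\theta(n)^s<\infty$ excludes every nondegenerate limit law when $s<1$ and excludes none when $s>1$.

## 2. Bounded normalizations.

In the first two lemmas we assume that

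$$\log\rho_n-b_n\to_{\mathscr D}F\quad\text{as } n\to\infty \text{ along an infinite set }\mathscr N. \tag{2.1}$$

Since $\rho_n\to0$ a.s., we have $b_n\to-\infty$ along $\mathscr N$. Put $M_n(y)=n\nu(I(X,e^{b_n+y}))$.

**Lemma 2.1.** *Under* (2.1), *$\log M_n(y)$ is tight along $\mathscr N$ for each real $y$, and $F$ is nondegenerate.*

**Proof.** Given $\delta>0$, choose continuity points $y_1<y_2$ with $F(y_1)<\delta$ and $F(y_2)>1-\delta$. By (1.3.2), for large $n\in\mathscr N$,

$$P(M_n(y_1)>1)\le2\delta,\qquad P(M_n(y_2)<1)\le3\delta.$$

By Lemma 1.3.1, $\log M_n(y)-\log M_n(y_i)$ is tight for $i=1,2$. Hence there is a $K$ with $P(|\log M_n(y)|>K)\le6\delta$ for large $n\in\mathscr N$, which proves tightness. Now (1.3.2) gives $F(y)<1$ for every $y$, so $F$ is nondegenerate. □

The next proof detects singularity through Fourier coefficients along a geometric progression, a device which goes back to Erdős (1939).

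**Lemma 2.2.** *If* (2.1) *holds and $\mu$ is not Lebesgue measure, then $F$ is not absolutely continuous.*

**Proof.** Suppose that it is. Let $k=\lfloor-b_n/\log r\rfloor$. After passing to a subsequence, $r^ke^{b_n}$ has a positive limit, and so $r^k\rho_n$ converges in distribution to an absolutely continuous law $\pi$.

For an $r$-adic interval $C$ of length $r^{-k}$, let $C^*$ be the union of $C$ and its two neighbors. Call $C$ *good* if $n\nu(C)\ge1/K$ and $n\nu(C^*)\le K$. By Lemmas 1.3.1 and 2.1, we can fix $K$ so that the union $D_n$ of the good intervals has $\nu(D_n)\ge1/2$ for large $n$. Define a measure of mass at most $1$ on $[-1,1]$ by

$$\eta_n(B)=\sum_{C\text{ good}}\nu(C)^{-1}(\nu\times\nu)\{(x,y)\in C\times C: r^k(x-y)\in B\}.$$

If $x,y\in C$, then $I(x,|x-y|)\subset C^*$. The $n$ events that $X_i$ is the unique nearest neighbor of $X$ are disjoint, so

$$\begin{aligned}
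P(r^k\rho_n\in B)&\ge n(1-K/n)^{n-1}\sum_{C\text{ good}}(\nu\times\nu)\{(x,y)\in C\times C:r^k|x-y|\in B\}\\
&\ge K^{-1}(1-K/n)^{n-1}\,\eta_n\{u:|u|\in B\}.
\end{aligned}$$

Let $\eta$ be a weak limit point of $\eta_n$. Then $\eta\{u:|u|\in B\}\le Ke^K\pi(B)$ for all Borel sets $B$, and $\eta$ is absolutely continuous.

Write $\mathrm e(x)$ for the character $\exp(2\pi ix)$. As $\mu$ is not Lebesgue measure, there is an integer $m\ne0$ with $c=\int \mathrm e(mx)\,d\mu\ne0$. For $j\ge0$ the Cauchy–Schwarz inequality gives

$$\int \mathrm e(mr^ju)\,d\eta_n=\sum_{C\text{ good}}\frac1{\nu(C)}\Bigl|\int_C\mathrm e(mT^{k+j}x)\,d\nu\Bigr|^2\ge\Bigl|\int_{D_n}\mathrm e(mT^{k+j}x)\,d\nu\Bigr|^2.$$

Let $A_N(x)=N^{-1}\sum_{j<N}\mathrm e(mT^jx)$. Averaging over $j$, we obtain

$$\frac1N\sum_{j<N}\int \mathrm e(mr^ju)\,d\eta_n\ge\Bigl|\int_{D_n}A_N\circ T^k\,d\nu\Bigr|^2. \tag{2.2}$$

For every $L>0$, invariance of $\mu$ gives

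$$\int|A_N\circ T^k-c|\,d\nu\le L\int|A_N-c|\,d\mu+2\nu(f>L).$$

By the ergodic theorem, the left side therefore tends to $0$ as $N\to\infty$, uniformly in $k$. So for all large $N$ the right side of (2.2) is at least $|c|^2/16$, uniformly in large $n$. This bound passes to $\eta$ and contradicts the Riemann–Lebesgue lemma. □

**Lemma 2.3.** *If* (1.3.1) *holds and $a_n\to1$ along an infinite set $\mathscr N$, then $F$ is absolutely continuous.*

**Proof.** Condition (2.1) holds. For $1\le\lambda\le2$ put $F_{n,\lambda}(y)=1-E\exp(-\lambda M_n(y))$. Since $u\mapsto u^\lambda$ is increasing and 2-Lipschitz on $[0,1]$, we have $F_{n,\lambda}\le2F_{n,1}$ as measures. Also

$$\sup_y|F_{n,\lambda}(y)-F_{n,\lambda'}(y)|\le|\lambda-\lambda'|.$$

By a diagonal argument we may thin out $\mathscr N$ so that, for every $\lambda$, $F_{n,\lambda}$ converges weakly to a probability law $F_\lambda$. Here $F_1=F$, the map $\lambda\mapsto F_\lambda$ is weakly continuous, and $F_\lambda\le2F$ as measures.

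By Lemma 2.1 and monotonicity, $\log M_n(y)$ is tight uniformly for $y$ in a bounded interval. If $\lambda>1$, it follows that $F_{n,\lambda}-F_{n,1}$ and $1-F_{n,\lambda}$ are bounded away from $0$ on that interval. Consequently

$$F(y)<F_\lambda(y)<1\qquad\text{for all } y\in\mathbb R,\ 1<\lambda\le2. \tag{2.3}$$

In particular, $F_\lambda$ is nondegenerate. By (1.3.2) it is the limit along $\mathscr N$ of the law of $\log\rho_{\lfloor\lambda n\rfloor}-b_n$. But (1.3.1) holds along the sample sizes $\lfloor\lambda n\rfloor$ as well. The convergence of types theorem gives $F_\lambda(y)=F(A_\lambda y+B_\lambda)$ with $A_\lambda>0$. By (2.3), this affine map has no fixed point when $\lambda>1$. Thus $A_\lambda=1$ and $B_\lambda>0$.

Weak continuity makes $B_\lambda$ continuous, with $B_1=0$. Hence $F(D)\le2F(D-b)$ for every Borel set $D$ and every $b\in[0,B_2]$. Integration over $b$ shows that $F(D)$ is at most $2/B_2$ times the Lebesgue measure of $D$. □

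**Theorem 2.1.** *Let $\mu$ be as in Section* 1.2 *and different from Lebesgue measure, and let $\nu\ll\mu$. If* (1.3.1) *holds with $F$ nondegenerate, then $a_n\to\infty$.*

**Proof.** Otherwise $a_n\to a\in[0,\infty)$ along a subsequence, and $\log\rho_n-b_n$ converges in distribution along it. Lemma 2.1 excludes $a=0$. After rescaling $F$ we may take $a=1$, and then Lemmas 2.2 and 2.3 contradict each other. □

## 3. The degenerate case ($\sigma^2=0$) with short memory.

In the lemmas of this section we assume that $\sigma^2=0$, that (1.4.1) holds, and that $\beta(n)=O(n^{-2\kappa})$ for some $0<\kappa\le1/2$. Put

$$S_n=-\sum_{j=1}^n(H_j+h),\qquad \varphi_n(t)=Ee^{itS_n}.$$

Taking Cesàro means in the series defining $\sigma^2$ gives $\operatorname{Var}(S_n)=o(n)$.

**Lemma 3.1.** $\sup_nE|J_n-S_n|<\infty$.

**Proof.** We have

$$J_n-S_n=\log\frac{P(Z_1,\dots,Z_n\mid Z_0,Z_{-1},\dots)}{P(Z_1,\dots,Z_n)}.$$

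Hence $E\exp(S_n-J_n)\le1$, and the negative part of $J_n-S_n$ has mean at most $1$. Moreover, $E(J_n-S_n)=\sum_{k=0}^{n-1}(h_k-h)$, where $h_k$ is the conditional entropy of $Z_0$ given $Z_{-1},\dots,Z_{-k}$.

The function $\omega(u)=u\log(e/u)$ is concave and increasing on $[0,1]$, and $|x\log x-y\log y|\le\omega(|x-y|)$ there. Jensen's inequality gives $h_k-h\le r\omega(\theta(k))$, which is summable. □

**Lemma 3.2.** *For each integer $k\ge1$ there is a constant $C$ such that $|\varphi_{kn}(t)-\varphi_n(t)^k|\le C|t|^\kappa$ for all $n$ and all $|t|\le1$.*

**Proof.** Let $\tau$ be the shift and let $g\ge1$ be an integer. The sum $S_{kn}$ differs from $\sum_{i<k}S_n\circ\tau^{i(n+g)}$ by at most $2kg$ summands. By Lemma 3.1, it is therefore within $O(g)$ in mean of $\sum_{i<k}J_n\circ\tau^{i(n+g)}$.

The terms of the last sum depend on blocks of digits more than $g$ apart. By the covariance inequality for bounded variables under strong mixing, its characteristic function is within $16k\beta(g)$ of $(Ee^{itJ_n})^k$. Applying Lemma 3.1 again, we get a total error $O(g|t|+\beta(g))$. For $t\neq0$, take $g=\lceil|t|^{-1/2}\rceil$. □

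**Lemma 3.3.** *The sequence $J_n$ is tight.*

**Proof.** Let $S_n'$ be an independent copy of $S_n$, and put

$$u_n(t)=1-|\varphi_n(t)|^2=E[1-\cos t(S_n-S_n')].$$

Fix an even integer $K$ with $K^\kappa\ge4$, and let $k=K^2/2$. Since $1-\cos Kx\le K^2(1-\cos x)$, we have $u_n(t/K)\ge u_n(t)/K^2$. Lemma 3.2 then gives, for $|t|\le1$,

$$u_{kn}(t/K)\ge1-e^{-u_n(t)/2}-C|t|^\kappa\ge\psi(u_n(t))-C|t|^\kappa, \tag{3.1}$$

where $\psi(u)=u/(2+u)$. The function $\psi$ is increasing and $\frac12$-Lipschitz on $[0,1]$. Its $j$th iterate is $u/(2^j+(2^j-1)u)$, which is at least $2^{-j-1}u$. Iterating (3.1) therefore yields

$$u_{k^jn}(tK^{-j})\ge2^{-j-1}u_n(t)-C|t|^\kappa\sum_{i<j}2^{-(j-1-i)}4^{-i}\ge2^{-j}\bigl(\tfrac12u_n(t)-4C|t|^\kappa\bigr).$$

On the other hand, for fixed $n$ and $t$,

$$u_{k^jn}(tK^{-j})\le t^2K^{-2j}\operatorname{Var}(S_{k^jn})=o(2^{-j})\quad\text{as } j\to\infty.$$

It follows that $u_n(t)\le8C|t|^\kappa$ for all $n$ and all $|t|\le1$. Thus $S_n-S_n'$ is tight, and so is $S_n-m_n$, where $m_n$ is a median of $S_n$.

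Since $S_{2n}=S_n+S_n\circ\tau^n$, there is a constant $C'$ with $|m_{2n}-2m_n|\le C'$ for all $n$. Hence $|2^{-j}m_{2^jn}-m_n|\le C'$ for all $j$. The ergodic theorem gives $m_n=o(n)$, so letting $j\to\infty$ we obtain $|m_n|\le C'$. Thus $S_n$ is tight, and Lemma 3.1 completes the proof. □

**Theorem 3.1.** *Let $\mu$ be as in Section* 1.2. *Suppose that $\sigma^2=0$, that $\beta(n)=O(n^{-c})$ for some $c>0$, and that* (1.4.1) *holds. Then $\alpha>0$, and $\alpha\log\rho_n+\log n$ is tight for every $\nu\ll\mu$. If $\mu$ is not Lebesgue measure, no $\nu\ll\mu$ has a nondegenerate limit law.*

**Proof.** As $\mu$ has no atoms, $J_n+nh\to\infty$ a.s., so Lemma 3.3 forces $h>0$. Tightness is preserved by an absolutely continuous change of measure. Hence, by (1.3.3), $\log\nu(C_k(X))+kh$ is tight. By Lemma 1.3.1, so is the family

$$\log\nu(I(X,\varepsilon))-\alpha\log\varepsilon,\qquad0<\varepsilon\le1.$$

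Substituting $\varepsilon=(e^y/n)^{1/\alpha}$ in (1.3.2) shows that $\alpha\log\rho_n+\log n$ is tight. Every limit in (1.3.1) with $a_n\to\infty$ is therefore degenerate, and Theorem 2.1 disposes of all other sequences $a_n$. □

**Corollary 3.1.** *Suppose that* (1.2.1) *holds and $\nu\ll\mu$. Then $\nu$ has a nondegenerate limit law if and only if $\sigma^2>0$ or $\mu$ is Lebesgue measure. In the first case the law is Gaussian. In the second it is, up to location and scale, the law of $\log E_0-\log 2f(X)$, where $E_0$ is standard exponential and independent of $X$.*

**Proof.** Under (1.2.1) the variance $\sigma^2$ exists and is finite [Ibragimov (1962)]. The Gaussian limit for $\sigma^2>0$ is Theorem 2.4 of Cutler and Dawson (1990). The limit for Lebesgue measure follows by integrating their Theorem 3.1(a) over the basepoint. Both are unique up to type. Finally, (1.2.1) implies (1.4.1) and $\beta(n)=O(1/n)$, so Theorem 3.1 above covers the remaining case. □

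## 4. The degenerate case ($\sigma^2=0$) with long memory.

The digits in our examples consist of independent bits together with parity checks on earlier bits. A check carries no information if all of its inputs lie in the observed block, and it typically carries one bit otherwise. Thus $J_n/\log2$ will be close to the number of checks in $[1,n]$ which reach back to the origin. We choose the lengths of the checks so that the conditional mean of this number telescopes to a prescribed random variable.

The checks are bilinear, which makes them almost invisible to the strong mixing coefficient. That strong mixing can coexist with hidden deterministic relations is known from the bilaterally deterministic examples of Bradley (1986) and of Burton, Denker and Smorodinsky (1996).

Fix a law $F$ on $\mathbb R$. Let $a(x)=x^\gamma$ with $0<\gamma<1$, or let $a(x)=\log^4x$, in which case we put $\gamma=0$. Define

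$$p(x)=x^{-1}a(x)\log^2x\quad(x\ge\ell_0),\qquad p(x)=p(\ell_0)\quad(0<x\le\ell_0).$$

The integer $\ell_0\ge30$ is taken so large that $p\le1/4$, $p$ is nonincreasing and $xp(x)$ is nondecreasing. Put $c(n)=\sum_{t=1}^np(t)$. Then

$$\frac{xp'(x)}{p(x)}\to\gamma-1,\qquad c(n)=O(a(n)\log^3n),\qquad d\sum_{t>d}\frac{p(t)}t=O(dp(d))=O(c(d)). \tag{4.1}$$

Choose a nondecreasing $q:\mathbb R\to\mathbb R$ which carries $N(0,1)$ to $F$, and a smooth, compactly supported probability density $\chi$. For $x\ge\ell_0$ set

$$\Psi(x,z)=m^2\int\tanh(q(u)/m)\,\chi(m(z-u))\,du,\qquad m=\log\log x.$$

Then $\Psi(n,z_n)\to q(z)$ whenever $z_n$ tends to a continuity point $z$ of $q$. The derivatives of order at most $2$ in $(m,z)$ are bounded by a polynomial in $m$. Hence

$$\sup_z|x^i\partial_x^i\partial_z^j\Psi(x,z)|=o(\log x),\qquad i+j\le2. \tag{4.2}$$

Let $\xi_t=(U_t,Y_t,W_t,W_t')$, $t\in\mathbb Z$, where all coordinates are independent, $Y_t$ is uniform on $\{-1,1\}$, and the others are uniform on $\{0,1\}$. For real $s,t$ with $t-s\ge\ell_0$ define

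$$\zeta(s,t)=\frac{\sqrt{30}}{(t-s)^{5/2}}\sum_{s<i<t}(i-s)(t-i)Y_i,\qquad G(s,t)=a(t-s)\Psi(t-s,\zeta(s,t)).$$

The Lindeberg theorem gives $\zeta(0,n)\to_{\mathscr D}N(0,1)$. The weight of each fixed $Y_i$ tends to $0$, so this remains true under any density depending on finitely many $\xi_i$. By approximation in $L^1$, it remains true under every probability $\tilde P\ll P$. The extended continuous mapping theorem now gives

$$G(0,n)/a(n)\to_{\mathscr D}F\quad\text{under every }\tilde P\ll P. \tag{4.3}$$

For integers $t$ and $\ell>\ell_0$, we would like the check at $t$ to have length at least $\ell$ with conditional probability

$$u^*_{t,\ell}=p(\ell)+G(t-\ell,t)-G(t-\ell,t-1).$$

For $1\le\ell\le\ell_0$ put $u^*_{t,\ell}=p(\ell)$. These numbers need not be monotone in $\ell$, so we regularize them. Let $u_{t,\ell}$ be the point of $[p(\ell)/2,2p(\ell)]$ nearest to $u^*_{t,\ell}$, and set

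$$v_{t,\ell}=\max_{1\le j\le\ell}(j/\ell)^2u_{t,j},\qquad w_{t,\ell}=\min_{1\le j\le\ell}v_{t,j}.$$

Note that $w_{t,\ell}$ depends only on the $Y_i$ with $t-\ell<i<t$.

**Lemma 4.1.** (a) *We have $p(\ell)/2\le w_{t,\ell}\le2p(\ell)$. As functions of $\ell$, $w_{t,\ell}$ is nonincreasing and $\ell^2w_{t,\ell}$ is nondecreasing.*

(b) *Almost surely, $\sum_{t=1}^nw_{t,t}=c(n)+G(0,n)+O(1)$.*

**Proof.** (a) The bounds hold for $v$ because $\ell^2p(\ell)$ is nondecreasing, and then for $w$ because $p$ is nonincreasing. Clearly $w_{t,\ell}$ is nonincreasing in $\ell$. The last assertion follows from $w_{t,\ell+1}=\min(w_{t,\ell},v_{t,\ell+1})$ and $(\ell+1)^2v_{t,\ell+1}\ge\ell^2v_{t,\ell}\ge\ell^2w_{t,\ell}$.

(b) It suffices to show that a.s. $w_{t,t}=u^*_{t,t}$ for all large $t$, since the sum then telescopes. By (4.1), we can fix $0<\delta<1/4$ with $p(4\delta t)\ge4p(t)$ for large $t$.

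By Hoeffding's inequality and the Borel–Cantelli lemma, a.s. for all large $t$ the sum of the $Y_i$ over each subinterval of $[1,t]$ is at most $4(t\log t)^{1/2}$ in absolute value. The function $\zeta$ is continuous, and it is smooth on each unit square of the integer lattice. Consider points $(s,t')$ with $s\ge0$, $t-1\le t'\le t$ and $t'-s\ge\delta t/2$. At these points, summation by parts gives

$$|\zeta|+t|\partial_1\zeta|+t|\partial_2\zeta|+t^2|\partial_1\partial_2\zeta|=O((\log t)^{1/2}).$$

By (4.2) and the chain rule, $\partial_2G=o(p(t))$ and $\partial_1\partial_2G=o(p(t)/t)$ there. Integrating over unit segments and unit squares, we obtain

$$u^*_{t,\ell}=(1+o(1))p(\ell),\qquad u^*_{t,\ell+1}-u^*_{t,\ell}=(\gamma-1+o(1))p(\ell)/\ell,$$

uniformly for $\delta t\le\ell\le t$ and $\delta t\le\ell<t$, respectively. So for large $t$, on the range $\delta t\le\ell\le t$, the sequence $u_{t,\ell}$ equals $u^*_{t,\ell}$ and is decreasing, while $\ell^2u_{t,\ell}$ is increasing.

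For $j\le\ell/4$ we always have $j^2u_{t,j}\le2j\ell p(\ell)\le\ell^2u_{t,\ell}$. Hence $v_{t,\ell}=u_{t,\ell}\ge u_{t,t}$ for $4\delta t\le\ell\le t$. For $\ell<4\delta t$ we have $v_{t,\ell}\ge p(\ell)/2\ge2p(t)\ge u_{t,t}$. Thus $w_{t,t}=u_{t,t}=u^*_{t,t}$. □

We can now define the digits. Put

$$Q_t=\sum_{i\ge0}2^{-i-1}U_{t-i},\qquad\bar w_{t,\ell}=2^{-\ell}\lceil2^\ell w_{t,\ell}\rceil.$$

Each $Q_t$ is uniform on $[0,1]$, and $\bar w_{t,\ell}$ is nonincreasing in $\ell$ with limit $0$. Define the a.s. finite length $\Lambda_t\ge0$ by

$$[\Lambda_t\ge\ell]=[Q_t<\bar w_{t,\ell}],\qquad \ell\ge1,$$

and set

$$V_t=\sum_{1\le i\le\Lambda_t/2}W_{t-2i}W'_{t-i}\pmod2,\qquad Z_t=(\xi_t,V_t).$$

We identify the 32 possible values of $Z_t$ with the digits in base $r=32$. The sequence is a factor of an i.i.d. sequence, so it is stationary and ergodic. Its measure $\mu$ has no atoms because $P(Z_1,\dots,Z_n)\le16^{-n}$. The rounding in $\bar w$ ensures that, up to null sets,

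$$[\Lambda_t<\ell],\text{ and the value of }V_t\text{ on this event, are determined by }\xi_{t-\ell+1},\dots,\xi_t. \tag{4.4}$$

The past of $Z$ generates the same $\sigma$-algebra as the past of $\xi$. Given the past, $Z_0$ is therefore uniform on 16 values. So $H_0=-\log16$ a.s., and $\mu$ is of type 1 with $\alpha=4/5$. By (4.4), $Z_0$ agrees with a function of $\xi_{-n},\dots,\xi_0$ outside $[\Lambda_0>n]$. The conditional law of that function given the past depends only on $\xi_{-n},\dots,\xi_{-1}$. Hence

$$\theta(n)\le2P(\Lambda_0>n)=O(p(n)). \tag{4.5}$$

Let $\Gamma=\{t\ge1:\Lambda_t\ge t\}$ be the set of checks which reach the origin. By (4.4), it is determined by $\xi_1,\xi_2,\dots$. Define the *depth* of $t\in\Gamma$ by $d(t)=\min(t,\Lambda_t-t)$, and put

$$N_n=|\Gamma\cap[1,n]|,\qquad R(d)=|\{t\in\Gamma:d(t)\le d\}|.$$

All of these quantities are functions of the sequences $U$ and $Y$.

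**Lemma 4.2.** *We have $N_n=c(n)+G(0,n)+O_P(c(n)^{1/2})$. There is a constant $C$ such that, for all $d\ge1$,*

$$ER(d)\le Cc(d),\qquad E(3/2)^{R(d)}\le e^{Cc(d)}.$$

**Proof.** Let $\Delta_1,\Delta_2,\dots$ be subintervals of $[0,1]$ with total length $L<\infty$, and let $N$ be the number of $t$ with $Q_t\in\Delta_t$. We first show that

$$EN=L,\qquad\operatorname{Var}N\le3L,\qquad E(3/2)^N\le e^L. \tag{4.6}$$

Let $s<t$. Given $\{U_i:i\le s\}$, the variable $Q_t$ is uniform on $2^{t-s}$ points spaced $2^{s-t}$ apart. So it lies in $\Delta_t$ with conditional probability at most $|\Delta_t|+2^{s-t}$. This gives the variance bound, and also

$$E(3/2)^N\le1+\sum_{k\ge1}2^{-k}\sum_{t_1<\dots<t_k}|\Delta_{t_1}|\prod_{i=2}^k\bigl(|\Delta_{t_i}|+2^{t_{i-1}-t_i}\bigr).$$

Expand the product, and fix the set of indices $t$ which contribute a factor $|\Delta_t|$. Each is followed by a run of $j\ge0$ indices which contribute powers of $2$. The sum over the positions in such a run is at most $1$, and $\sum_{j\ge0}2^{-j-1}=1$. The right side is therefore at most $\prod_t(1+|\Delta_t|)\le e^L$. This proves (4.6).

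Now condition on $Y$. For $N_n$ take $\Delta_t=[0,\bar w_{t,t})$, $t\le n$, and apply Lemma 4.1. For $R(d)$ take the same intervals when $t\le d$, and $\Delta_t=[\bar w_{t,t+d+1},\bar w_{t,t})$ when $t>d$. By Lemma 4.1(a), the latter interval has length at most

$$2^{-t}+w_{t,t}\bigl(1-t^2/(t+d+1)^2\bigr)\le2^{-t}+4(d+1)p(t)/t.$$

By (4.1), $L\le Cc(d)$ for every value of $Y$. □

For a finite set $S\subset\Gamma$, put $V_S=\sum_{t\in S}V_t \pmod 2$ and $d(S)=\max_{t\in S}d(t)$, with $d(\varnothing)=0$. Given $U$ and $Y$, let $B_S$ be the matrix over $\mathbb F_2$, with rows $x\le0$ and columns $y\ge1$, whose $(x,y)$ entry is the coefficient of $W_xW'_y$ in $V_S$.

**Lemma 4.3.** $\operatorname{rank}B_S\ge d(S)/2-1$.

**Proof.** We may assume that $S$ is nonempty. The monomial $W_xW_y'$ can occur only in the check at $t=2y-x$. So the $(x,y)$ entry is $1$ exactly when this $t$ belongs to $S$ and $t-\Lambda_t\le x$.

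Choose $t_0\in S$ of depth $d=d(S)$, and consider the rows $x\equiv t_0\pmod2$ with $2-d\le x\le0$. There are at least $d/2-1$ of them. For each, let $t(x)$ be the largest $t\in S$ with $t\equiv x\pmod 2$ and $t-\Lambda_t\le x$. Since $t_0$ qualifies, $t(x)\ge t_0\ge d$. The last nonzero entry of row $x$ is thus in column $(x+t(x))/2\ge1$. As $t(x)$ is nondecreasing in $x$, these columns are distinct, and the rows are linearly independent. □

**Lemma 4.4.** $\beta(n)=O(2^{-n/18})$.

**Proof.** We use Lindsey's inequality [see Chor and Goldreich (1988)] in the following form. If $w,w'$ are independent sequences of independent fair bits, $M$ is a matrix over $\mathbb F_2$ with finitely many nonzero entries, and $|g_1|,|g_2|\le1$, then

$$\bigl|E\,g_1(w)g_2(w')(-1)^{w^{\mathsf T}Mw'}\bigr|\le2^{-(\operatorname{rank}M)/2}. \tag{4.7}$$

Indeed, by the Cauchy–Schwarz inequality the square of the left side is at most $P(Mw'=Mw'')$, where $w''$ is an independent copy of $w'$.

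Let $A\in\sigma(Z_j:j\le-n)$ and $B\in\sigma(Z_n,\dots,Z_{n'})$. By (4.4), $1_B$ is a function of $\xi_1,\xi_2,\dots$ and of the bits $V_t$ with $t\in\Gamma\cap[n,n']$. Expanding in the characters of these bits, we get

$$1_B=\sum_{S\subset\Gamma\cap[n,n']}g_S\,(-1)^{V_S},$$

where $g_S$ is a function of $\xi_1,\xi_2,\dots$ with $|g_S|\le1$.

Let $g$ be the sum of the terms with $d(S)<n$. It is the average of $1_B$ over the possible values of the bits of depth at least $n$, so $0\le g\le1$. For $t\in\Gamma$ with $t\ge n$, the condition $d(t)<n$ means that $\Lambda_t<t+n$. By (4.4), $g$ is therefore a function of $\{\xi_j:j>-n\}$, and is independent of $A$. Thus

$$P(AB)-P(A)P(B)=E[(1_A-P(A))(1_B-g)]. \tag{4.8}$$

Condition on $U$, $Y$, $\{W_x:x\ge1\}$ and $\{W'_y:y\le0\}$. Each term $(1_A-P(A))g_S(-1)^{V_S}$ then has the form (4.7), with $w=\{W_x\}_{x\le0}$, $w'=\{W'_y\}_{y\ge1}$ and $M=B_S$. There are at most $2^{R(d)}$ sets $S$ with $d(S)=d$. By Lemma 4.3, the conditional expectation of the integrand in (4.8) has absolute value at most

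$$\min\Bigl(1,\sum_{d\ge n}2^{R(d)-(d-2)/4}\Bigr)\le\sum_{d\ge n}2^{R(d)/2-(d-2)/8}.$$

Since $\sqrt2<3/2$ and $c(d)=o(d)$, Lemma 4.2 shows that the right side has mean $O(2^{-n/9})$. The bound does not depend on $A$, $B$ or $n'$, so $\beta(2n)=O(2^{-n/9})$. □

**Lemma 4.5.** $J_n/\log2=c(n)+G(0,n)+o_P(a(n))$.

**Proof.** Since $c(n)^{1/2}=o(a(n))$, by Lemma 4.2 it suffices to prove that $J_n/\log2=N_n+o_P(a(n))$. Write $\mathbf V=(V_1,\dots,V_n)$. As $h=\log16$,

$$e^{-J_n}=P(\mathbf V\mid\xi_1,\dots,\xi_n).$$

Given $\xi_1,\dots,\xi_n$, the number $N_n$ is known and $\mathbf V$ takes at most $2^{N_n}$ values. Hence $E[2^{-N_n}e^{J_n}]\le1$, and

$$J_n\le N_n\log2+O_P(1).$$

For the reverse inequality, let $D=\lceil c(n)\log n\rceil$ and $\Gamma'=\{t\in\Gamma:t\le n,\ d(t)>D\}$. Let $\mathscr G$ be generated by $U$, $Y$, $W'$ and $\{W_x:x\ge1\}$. Given $\mathscr G$, the bits $V_t$, $t\in\Gamma'$, are affine functions of $\{W_x\}_{x\le0}$. They are conditionally independent and fair unless the linear part of $V_S$ vanishes for some nonempty $S\subset\Gamma'$.

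Given $U$, $Y$ and $\{W_y'\}_{y\le0}$, the coefficient vector of that linear part is a fixed vector plus the image of $\{W'_y\}_{y\ge1}$ under $B_S$. By Lemma 4.3, it vanishes with conditional probability at most $2^{1-D/2}$. So the exceptional event has probability at most $E\min(1,2^{N_n+1-D/2})$. This tends to $0$ because $EN_n=O(c(n))$. Outside the exceptional event,

$$P(\mathbf V\mid\mathscr G)\le2^{-|\Gamma'|}\le2^{R(D)-N_n}.$$

Since $\xi_1,\dots,\xi_n$ are $\mathscr G$-measurable, the ratio $P(\mathbf V\mid\xi_1,\dots,\xi_n)/P(\mathbf V\mid\mathscr G)$ has mean at most $1$. It follows that

$$J_n\ge(N_n-R(D))\log2-O_P(1).$$

Finally, $ER(D)\le Cc(D)$. This is $O((\log\log n)^7)$ when $a(x)=\log^4x$, and at most $n^{\gamma^2+o(1)}$ when $a(x)=x^\gamma$. In both cases it is $o(a(n))$. □

Together with (4.3), Lemma 4.5 shows that the information function can have any limit law. It remains to pass to nearest neighbors.

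**Theorem 4.1.** *Let $F$ be any probability distribution on $\mathbb R$, and let $a(x)=\log^4x$ or $a(x)=x^\gamma$ with $0<\gamma<1$. There is a type* 1 *measure $\mu$ with $r=32$, and also a type* 2 *measure $\mu$ with $r=64$, such that*

$$\beta(n)=O(2^{-n/18}),\qquad\theta(n)=O(n^{-1}a(n)\log^2n),$$

*and such that, for suitable constants $b_n$ and every $\nu\ll\mu$,*

$$\frac{\log\rho_n(X)-b_n}{a(\log n)}\to_{\mathscr D}F\quad\text{as }n\to\infty.$$

**Proof.** For type 1 take the process constructed above. The bounds on $\beta$ and $\theta$ are Lemma 4.4 and (4.5).

For type 2 adjoin to $Z_t$ an independent copy $Z_t'$ of the golden mean chain of Parry (1964). With $\phi=(1+\sqrt5)/2$, this is the stationary Markov chain on $\{0,1\}$ with transition probabilities $p_{00}=\phi^{-1}$, $p_{01}=\phi^{-2}$ and $p_{10}=1$. For the joint process,

$$H_j=-\log16-(1+Z_j'-Z'_{j-1})\log\phi.$$

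This is not constant, its covariances decay exponentially, and its centered partial sums are bounded. So the measure is of type 2. The variable $J_n$ changes by $O(1)$, and $\theta(n)$ does not increase for $n\ge1$. The strong mixing coefficient of a pair of independent processes is at most the sum of their coefficients [Bradley (2005), Theorem 5.1]. That of the chain is $O(\phi^{-2n})$, so the bound on $\beta$ persists.

In either case let $\nu\ll\mu$, and put $s_k=kh+c(k)\log2$ and $A_k=a(k)\log2$. Convergence in probability is preserved by an absolutely continuous change of measure. Hence Lemma 4.5, (4.3) and (1.3.3) give

$$\Xi_k=\frac{-\log\nu(C_k(X))-s_k}{A_k}\to_{\mathscr D}F.$$

Let $k=k(n)$ be the largest integer with $s_k\le\log n$. Since $s_{j+1}-s_j\to h$, we have $s_k=\log n+O(1)$ and $k\sim(\log n)/h$. For a continuity point $y$ of $F$ set

$$\varepsilon=r^{-k}\exp(yA_k/\alpha),\qquad k'=k-\lfloor yA_k/h\rfloor.$$

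Then $1\le\varepsilon r^{k'}<r$. As $A_k=o(k)$, we also have $A_{k'}\sim A_k$ and $s_{k'}=\log n-(y+o(1))A_k$. By Lemma 1.3.1,

$$\log\bigl(n\nu(I(X,\varepsilon))\bigr)=A_k\bigl(y-\Xi_{k'}+o_P(1)\bigr).$$

Since $A_k\to\infty$, (1.3.2) gives $P(\rho_n>\varepsilon)\to1-F(y)$. In other words,

$$\alpha(\log\rho_n+k(n)\log r)/A_{k(n)}\to_{\mathscr D}F.$$

The ratio $A_{k(n)}/(\alpha\,a(\log n))$ tends to $h^{-\gamma}(\log2)/\alpha$, a positive constant which does not depend on $F$. Carrying out the construction for a suitably rescaled $F$ completes the proof. □

The choice $a(x)=x^{1/2}$ shows that every law occurs, after recentering, even on the scale $(\log n)^{1/2}$ of the Gaussian theorem. The choice $a(x)=\log^4x$ shows that (1.4.1) is nearly the weakest possible hypothesis on $\theta$ in Theorem 3.1. That theorem applies when $\theta(n)=O(n^{-1}(\log n)^{b})$ with $b<-2$, and its conclusion can fail when $b=6$. We have not determined what happens for $-2\le b<6$.
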